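# Exact Minimum-Norm Paths in Polynomial Time for Any Number of Criteria, under Small Gaussian Perturbations of Low-Rank Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with $m$ arcs and $k$ costs per arc, the minimum-norm path is the $s$–$t$ path whose cost vector has the least Euclidean norm. The known smoothed bounds for finding it exactly have $k$ in the exponent. We remove $k$ from the exponent in the following model. The network is arbitrary, the base cost vectors have norm at most $B$ and lie in a given subspace of dimension $r$, and every cost receives independent Gaussian noise of deviation $\sigma$. Put $N=10mkB/(\sigma\delta)$. The noise must be small: it suffices that every base cost exceed a constant times $\sigma\sqrt{r\log N}$. A Monte Carlo algorithm then finds an optimal path with probability $1-\delta$ in $N^{O(r)}$ arithmetic operations. In particular, independent identically distributed Gaussian costs with such a mean are handled in polynomial time for every $k$, even when all paths are nondominated. The result extends to spanning trees and perfect matchings. Under the randomized exponential time hypothesis, an exponent linear in $r$ is necessary in the bit model.

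**Keywords:** multiobjective shortest path; minimum norm; smoothed analysis; local search

## 1. INTRODUCTION

When each arc of a network has several costs, there is usually no path that is best for all of them, and the nondominated paths may be exponentially many [11]. Paixão, Martins, Rosa, and Santos [17] proposed selecting the path whose cost vector is closest to the origin. They gave a labeling algorithm and a ranking algorithm for this purpose. On uniformly random costs, both were very fast for every number of criteria tested. No bound was obtained on the number of labels kept or of paths ranked. This raises the question of whether random instances are easy regardless of the number $k$ of criteria.

Worst-case theory does not settle it. There are approximation schemes for fixed $k$ [18]. For unbounded $k$, there is a quasi-polynomial $O(\sqrt{\log m})$-approximation [13], and a constant factor is NP-hard to achieve [7].

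Smoothed analysis [20] does give exact algorithms. Following Beier and Vöcking [4], Ackermann et al. [1] studied nonlinear utility functions of two perturbed criteria. For $k$ perturbed criteria, the expected number of nondominated solutions is polynomial when $k$ is fixed [14, 19], with a bound of order $m^{2k}$ [6]. These results allow arbitrary base costs and general densities. However, their exponent must grow with $k$: even identically distributed costs can produce $\Omega_k(m^{k-1})$ nondominated solutions [10].

In this paper, we show that, for small Gaussian noise, the exponent for the minimum-norm problem depends only on the *rank of the unperturbed costs*. The perturbed cost matrix has full rank, and it is the perturbed problem that is solved exactly. Rank one already includes identically distributed costs. It also includes $k$ independent noisy scenarios for arbitrary arc lengths. We know of no earlier exact polynomial bound for unbounded $k$ in either case.

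The algorithm keeps a current path and projects the arc costs onto the span of the base costs and that path's cost vector. This gives a surrogate problem of small dimension, which labeling can solve. We prove that the resulting local search has only polynomially many local optima among the paths of reasonable cost. We also prove that, from each of them, a random jump halves the distance to the optimum with inverse polynomial probability.

Some ingredients come from other fields. Our stable paths are the points of Ekeland's variational principle [8]. Conditioning a Gaussian matrix on the directions already used is a device of Bolthausen [5], and counting local optima by a first moment is modeled on work on spin glasses [2]. A related notion of stability, for a single linear cost, is studied in [9].

Section 2 states the main theorem and counts the stable paths. Section 3 gives the algorithms and their analysis. Section 4 contains examples showing that the methods of [17] do not achieve our bound and that the dependence on the rank is needed.

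## 2. THE MINIMUM-NORM PROBLEM WITH PERTURBED COSTS

Consider a directed network with $m$ arcs, cycles being allowed. Let $\mathcal P\neq\emptyset$ be the set of simple paths from $s$ to $t\ne s$. A path is identified with its incidence vector $z\in\{0,1\}^m$. We write $|z|$ for its number of arcs and $d(y,z)=\|y-z\|^2$ for the number of arcs in exactly one of $y,z$. The arc cost vectors $c_e$ are the columns of a $k\times m$ matrix $C$. The problem is

$$H^*=\min\{H(z):z\in\mathcal P\},\qquad H(z)=\|Cz\|^2. \tag{minNorm}$$

### 2.1. The Cost Model

Let $C=A+\sigma G$, where $G$ has independent standard Gaussian entries. The columns $a_e$ of $A$ are arbitrary vectors of norm at most $B$ in a subspace $U\subseteq\mathbb R^k$ of dimension $r\geq1$. For a failure probability $\delta\in(0,1)$, put

$$N=\frac{10mkB}{\sigma\delta},\qquad \lambda=10\sqrt{r\ln N}.$$

We assume $B\ge\sigma$ and that, for a sufficiently large absolute constant $K$,

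$$\langle a_e,a_f\rangle\ \ge\ \max\{K^2\sigma^2(\sqrt k+\lambda)^2,\ K\sigma\lambda\|a_f\|\}\quad\text{for all arcs }e,f. \tag{A}$$

Condition (A) holds in each of the following cases.

- Every entry of $A$ is at least $2K\sigma\lambda$. For fixed $r$ and polynomially bounded $B/\sigma$, this is, up to a constant factor, the usual margin that keeps Gaussian costs nonnegative.
- $a_e=\mu_e(1,\dots,1)$ with $\mu_e\ge K\sigma(1+\lambda/\sqrt k)$. Here $r=1$, and a constant ratio $\mu_e/\sigma$ suffices once $k\ge\ln N$.

**Theorem 1.** *There is a randomized algorithm that, given the network, $C$, $U$, $\sigma$, $B$, and $\delta$, performs $N^{O(r)}$ operations and has the following property. If (A) holds, it returns an optimal path for (minNorm) with probability at least $1-\delta$, taken over $G$ and its own random choices.*

An operation is a step of real arithmetic, a rounding of a number of size $N^{O(1)}$, or the drawing of a Gaussian variable. The algorithm does not need $A$, and it does not certify optimality. The proof is completed in Section 3.3.

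### 2.2. Notation and First Estimates

Scale so that $\sigma=1$. Write $K=\kappa^3$ and

$$\ell=\lambda^2,\qquad \alpha=K(\sqrt k+\lambda),\qquad \tau=\lambda\alpha,\qquad \theta=\tau/\kappa .$$

Thus $e^{\ell}=N^{100r}$. Except in running times, the constants in $O(\cdot)$ do not depend on $\kappa$, which is chosen last.

Let $\Pi$ be the orthogonal projection onto $U$, let $\Phi(z)=\|\Pi Cz\|^2$, and let $q=k-r$. Let $Z$ be the $q\times m$ matrix of the coordinates of $G$ in $U^\perp$. It is standard Gaussian and independent of $\Pi G$, and

$$H(z)=\Phi(z)+\|Zz\|^2 .$$

We write the proof for $q\ge2$. If $q\le1$, replace $U$ by $\mathbb R^k$, of dimension at most $2r$, keep $\lambda$, and set $q=0$. Every surrogate defined below is then $H$ itself, Lemma 2 is not needed, and the rest is unchanged.

Let $b=\min_{z\in\mathcal P}\|Az\|$. By (A), $\|Az\|\ge\alpha|z|$ for every nonnegative integer vector $z$. Hence $\alpha\le b\le mB$ and $\tau\le\lambda b$. Define

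$$\mathcal P^\circ=\{z\in\mathcal P:\|Az\|\le2b\},\qquad L=2b/\alpha .$$

Paths in $\mathcal P^\circ$ have at most $L$ arcs, and $\lambda L\le 2b/K$. Using a grid in $U$, partition $\mathcal P^\circ$ into at most $e^\ell$ *cells* so that two paths $z,z'$ in one cell satisfy $|z|=|z'|$ and $\|Az-Az'\|\le1$. The cells do not depend on $G$ and are used only in the analysis.

For $i=1,2$, let $\mathcal E_i$ be the event that $\|\Pi g_e\|\le i\lambda$ for all columns $g_e$ of $G$. Let $\mathcal E$ be the event that $\mathcal E_1$ holds and $\|g_e\|\le\sqrt k+\lambda$ for all $e$. Gaussian concentration gives $\Pr[\mathcal E]\ge1-N^{-30}$. On $\mathcal E$, for any orthogonal projection $\Pi'$ onto a subspace containing $U$ and any nonnegative integer vector $z$, condition (A) gives

$$\big|\,\|\Pi'Cz\|-\|Az\|\,\big|\le\|Az\|/K,\qquad \langle\Pi'c_e,\Pi'c_f\rangle\ge\tfrac12\langle a_e,a_f\rangle. \tag{1}$$

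Finally, if $X$ is chi-squared with $p\in\{q,q-1,q-2\}$ degrees of freedom, then

$$\mathbb E\exp\!\Big(\frac{K\ell}{4\tau}|X-q|\Big)\le e^\ell. \tag{2}$$

Indeed, $\gamma=K\ell/(4\tau)=\lambda/(4(\sqrt k+\lambda))$ is at most $1/4$, so $\mathbb Ee^{\pm\gamma(X-p)}\le e^{2p\gamma^2}\le e^{\ell/8}$.

### 2.3. Stable Paths

**Definition 1.** *Let $F:\mathcal P^\circ\to\mathbb R\cup\{\infty\}$ and $\beta\ge0$. A path $z\in\mathcal P^\circ$ is $\beta$-stable for $F$ if $F(z)<\infty$ and $F(z)<F(z')+\beta d(z,z')$ for every other path $z'$ in its cell. The set of these paths is $S_\beta(F)$.*

Each cell contains at most one $0$-stable path. The next lemma bounds the number of $\beta$-stable paths by shifting the noise in their favor.

**Lemma 1.** *Let $Y,Y':\mathcal P^\circ\to\mathbb R\cup\{\infty\}$ be fixed, let $y\in\mathcal P^\circ$, and let $\beta,\beta'>0$. Put $M_\beta=e^{\ell+10\ell\beta/\tau}$. Then*

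*(a)* $\mathbb E\big[1_{\mathcal E_2}|S_\beta(\Phi+Y)|\big]\le M_\beta$;

*(b)* $\mathbb E\big[1_{\mathcal E_1}1\{y\in S_{\beta'}(\Phi+Y')\}\,|S_\beta(\Phi+Y)|\big]\le M_\beta\Pr[\mathcal E_2,\ y\in S_{\beta'+14\beta}(\Phi+Y')]$.

**Proof.** If $\beta>\lambda b/2$, both claims follow from

$$|\mathcal P^\circ|\le(m+1)^L\le e^{\ell L}\le e^{4\ell\beta/\tau}. \tag{3}$$

Otherwise, put $\eta=2\beta/b\le\lambda$. Fix $x\in\mathcal P^\circ$ and let $v=Ax/\|Ax\|\in U$. Consider the translation that replaces $g_e$ by $g_e-\eta v$ for each $e\in x$. It maps $\mathcal E_1$ into $\mathcal E_2$ and changes $\Phi(z)$ by

$$\Delta(z)=-2\eta(x\cdot z)(v\cdot Cz)+\eta^2(x\cdot z)^2 .$$

Suppose that $\mathcal E_2$ holds. For distinct $z,z'$ in one cell, at distance $d$, we have $|v\cdot Cz|\le3b$ and $|v\cdot C(z-z')|\le1+2\lambda d\le3\lambda d$. Therefore

$$|\Delta(z)-\Delta(z')|\le 2\eta(3b+3\lambda L)d+2\eta^2Ld\le14\beta d. \tag{4}$$

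If $z$ is in the cell of $x$ and $d=d(x,z)$, then $x\cdot z=|x|-d/2$. Also, $v\cdot Cx\ge b-2\lambda L$. Hence

$$\begin{aligned}\Delta(z)-\Delta(x)&=\eta d\,(v\cdot Cx)-2\eta(x\cdot z)\,v\cdot C(z-x)-\eta^2\big(|x|^2-(x\cdot z)^2\big)\\&\ge\eta d\,(b-9\lambda L)\ \ge\ \beta d .\end{aligned}$$

So, if $x$ is $\beta$-stable before the translation, it is $0$-stable afterwards. By (4), a $\beta'$-stable path $y$ remains $(\beta'+14\beta)$-stable.

On $\mathcal E_2$, the Gaussian density before the translation exceeds the density after it by a factor of at most

$$\exp\big(L(2\lambda\eta+\eta^2/2)\big)\le e^{10\ell\beta/\tau}.$$

Change variables and sum over $x$. At most $e^\ell$ paths are $0$-stable, which gives both claims. ■

### 2.4. The Surrogate of a Path

We now describe what remains of a Gaussian quadratic form after it has been examined at one path. The statement is made general enough to be applied twice in succession.

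Let $J$ be either the identity on $\mathbb R^m$ or the projection $I-yy^{T}/|y|$ for a path $y$. Let $W$ be a standard Gaussian $p\times m$ matrix with $p\in\{q,q-1\}$, and put

$$R(z)=\|WJz\|^2-q\|Jz\|^2 .$$

For a path $x$ with $Jx\ne0$, define

$$\hat x=\frac{Jx}{\|Jx\|},\quad X_x=\|W\hat x\|^2,\quad h=\frac{W^TW\hat x}{\|W\hat x\|},\quad R_x(z)=(h\cdot Jz)^2-q(\hat x\cdot z)^2 .$$

Note that $R_x(x)=R(x)=(X_x-q)\|Jx\|^2$.

**Lemma 2.**

*(a) Given $W\hat x$ and $h$, the function $R-R_x$ is distributed as $z\mapsto\|W'J'z\|^2-q\|J'z\|^2$, where $J'=J-\hat x\hat x^T$ and $W'$ is standard Gaussian with $p-1$ rows. For each $z\ne x$ and $\beta>0$, conditionally,*

$$\Pr[R(z)-R_x(z)\ge\beta d(x,z)]\le e^{\ell-K\ell\beta/(4\tau)}. \tag{5}$$

*(b) Let $X\sim\chi^2_p$ and $g\sim N(0,I_m)$ be independent. Put $\iota(z)=0$ if $|g\cdot Jz|\le m^{-1/2}$ and $\iota(z)=\infty$ otherwise. For every fixed $F:\mathcal P^\circ\to\mathbb R$, every $\beta\ge0$, every Borel set $T$, and $x\in\mathcal P^\circ$,*

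$$\Pr[x\in S_\beta(F+R_x),\ X_x\in T]\le3m\Pr[x\in S_{\beta+\tau+11|X-q|}(F+\iota),\ X\in T].$$

The point of (b) is that $X$ and $\iota$ do not depend on $x$.

**Proof.** The restriction of $W$ to $\hat x^\perp$ is independent of $W\hat x$. Rotate the rows of $W$ so that $W\hat x$ lies on the first axis. The first row is then $h$, while the other rows vanish on $\hat x$ and are independent standard Gaussians on $\hat x^\perp$. This gives the distribution in (a). Since $J'x=0$, we have $\|J'z\|^2\le d(x,z)$, and (5) follows from (2).

The same rotation allows us to take $X_x=X$ and

$$h=\sqrt X\,\hat x+g-\zeta\hat x,\qquad \zeta=g\cdot\hat x .$$

The variable $\zeta$ is independent of $(X,h)$, and $\Pr[|\zeta|\le1/m]\ge1/(3m)$. It is thus enough to show that the event on the left of (b), together with $|\zeta|\le1/m$, implies the event on the right.

Assume $|\zeta|\le1/m$. Then $\iota(x)=0$. For every $z$ with $\iota(z)=0$, we have $|h\cdot Jz-\sqrt X(\hat x\cdot z)|\le2m^{-1/2}$, and so

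$$|R_x(z)-(X-q)(\hat x\cdot z)^2|\le4\sqrt X+4 .$$

The entries of $Jx$ lie in $[-1,1]$. With $u=z-x$, this gives

$$|(\hat x\cdot z)^2-(\hat x\cdot x)^2|=|2Jx\cdot u+(\hat x\cdot u)^2|\le3d(x,z).$$

Using $\sqrt X\le\sqrt k+1+|X-q|$, we obtain

$$R_x(z)-R_x(x)\le(\tau+11|X-q|)\,d(x,z),$$

which proves the implication. ■

The first application takes $W=Z$ and $J=I$, so that $H(z)=\Phi(z)+q|z|+R(z)$.

**Definition 2.** *The surrogate of a path $y$ is*

$$F_y(z)=\Phi(z)+q|z|+R_y(z)=\|\Pi_yCz\|^2+q\Big(|z|-\frac{(y\cdot z)^2}{|y|}\Big),$$

*where $\Pi_y$ is the orthogonal projection onto $U+\mathbb R\,Cy$. A path $y$ is an anchor if $y\in S_\tau(F_y)$.*

We have $F_y(y)=H(y)$. Let $\mathcal F_y$ be the $\sigma$-field generated by $\Pi G$, $Zy$, and $Z^TZy$. It determines $\Pi_yC$, the function $F_y$, and the event

$$\mathcal A_y=\mathcal E_1\cap\{y\text{ is an anchor}\}.$$

By (5), any $\mathcal F_y$-measurable path $z$ satisfies

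$$\Pr[H(z)>F_y(z)+\beta d(y,z)\mid\mathcal F_y]\le e^{\ell-K\ell\beta/(4\tau)}. \tag{6}$$

**Lemma 3.** *For $\beta>0$, with sums over $y\in\mathcal P^\circ$:*

*(a)* $\sum_y\Pr[\mathcal E_2,\ y\in S_\beta(F_y)]\le e^{O(\ell)(1+\beta/\tau)}$. *In particular, $\sum_y\Pr[\mathcal A_y]\le e^{O(\ell)}$.*

*(b) If $Y_y:\mathcal P^\circ\to\mathbb R\cup\{\infty\}$ are random functions independent of $G$, then*

$$\sum_y\mathbb E\big[1_{\mathcal A_y}|S_\beta(F_y+Y_y)|\big]\le e^{O(\ell)(1+\beta/\tau)}.$$

**Proof.** For (a), condition on $\Pi G$, apply Lemma 2(b), and sum over $y$. Then apply Lemma 1(a) conditionally on $X$ and $\iota$. The result is at most

$$3m\,\mathbb E\,M_{\beta+\tau+11|X-q|}\le e^{13\ell+10\ell\beta/\tau},$$

by (2), provided that $K\ge440$.

For (b), note that $F_y-\Phi$ depends only on $Z$. Conditionally on $Z$ and $Y_y$, apply Lemma 1(b) with $\beta'=\tau$. Then sum over $y$ and use (a) with parameter $\tau+14\beta$. ■

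## 3. ALGORITHMS

The method has three layers. A labeling procedure minimizes a surrogate, a descent uses it to reach an anchor, and random jumps move between anchors.

### 3.1. Labeling Procedure

**Lemma 4.** *There is a deterministic procedure $\mathrm{Label}(y,\psi)$, depending only on the network, $y\in\mathcal P$, $\psi\in\mathbb R^m$, and the projected costs $\Pi_yC$, which returns a path $z\in\mathcal P$. On $\mathcal E$, it takes $N^{O(r)}$ operations. If also $\|\psi\|_\infty\le4\lambda b$, then*

$$F_y(z)+\psi\cdot z\le1+\min_{z'\in\mathcal P}\{F_y(z')+\psi\cdot z'\}\qquad\text{and}\qquad\|Az\|\le1.1\,b .$$

**Proof.** Express the vectors $\Pi_yc_e$ in a fixed orthonormal basis of $U$, completed by the normalized component of $Cy$ in $U^\perp$. Round the coordinates to multiples of $N^{-3}$. Consider walks $z$ from $s$ with at most $m$ arcs and with $y\cdot z\le|y|$, counting multiplicities. The label of a walk consists of its last node, $|z|$, $y\cdot z$, and its rounded projected cost. For each label, keep a walk with the least $\psi\cdot z$.

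On $\mathcal E$, there are $N^{O(r)}$ labels, and rounding changes $F_y$ by at most $1/2$. Select the best walk $z$ ending at $t$ and erase its cycles, obtaining a path $z^\circ$. Every path in $\mathcal P$ is an admissible walk. So the first inequality follows if erasure does not increase the objective.

Suppose that $j$ arcs are erased. By (1) and (A),

$$\|\Pi_yCz\|^2-\|\Pi_yCz^\circ\|^2\ge\tfrac12\langle A(z-z^\circ),Az\rangle\ge\tfrac j2\max\{\alpha^2,K\lambda b\}\ge j(q+4\lambda b).$$

The second term of $F_y$ increases by at most $qj$, because $y\cdot z\le|y|$. The term $\psi\cdot z$ increases by at most $4\lambda bj$. This proves the first inequality.

For every path $z$, the second term of $F_y(z)$ lies between $0$ and $\|Az\|^2/K^2$, and $|\psi\cdot z|\le4b\|Az\|/K$. Compare the output with a path attaining $b$ and use (1). The ratio $\varrho=\|Az^\circ\|/b$ then satisfies

$$(1-1/K)^2\varrho^2-4\varrho/K\le1+O(1/K),$$

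so $\varrho\le1.1$. ■

### 3.2. Descent Algorithm

For fixed $y$, the distance $d(y,z)=|y|+(\mathbf 1-2y)\cdot z$ is an affine function of $z$. The labeling procedure can therefore penalize the distance from $y$.

> **Algorithm 1: Descent($y$)**
>
> **Step 1.** For $\beta=\tau,2\tau,4\tau,\dots$ up to $\lambda mB$, compute $z\leftarrow\mathrm{Label}(y,\frac\beta2(\mathbf 1-2y))$. If $z\ne y$ and $H(z)\le H(y)-\frac\tau4d(y,z)$, set $y\leftarrow z$ and restart Step 1.
>
> **Step 2.** Return $y$.

On $\mathcal E$, we have $H\le(2mB)^2$, and each move lowers $H$ by at least $1$. Hence the descent takes $N^{O(r)}$ operations. A path from which no move is made is called *terminal*.

**Theorem 2.** *Assume (A). With probability at least $1-N^{-30}-2e^{-\ell}$, the event $\mathcal E$ holds, there are at most $e^{O(\ell)}$ anchors, and every terminal path in $\mathcal P^\circ$ is an anchor.*

**Proof.** The bound on the number of anchors follows from Lemma 3(a) and Markov's inequality.

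Let $\Sigma=\{2^i\tau:i\ge0,\ 2^i\tau\le\lambda b\}$, which contains $\tau$. For $y\in\mathcal P^\circ$ and $\beta\in\Sigma$, let $\mathcal A_{y,\beta}\in\mathcal F_y$ be the event that $\mathcal E_1$ holds and $\beta$ is the largest element of $\Sigma$ with $y\notin S_\beta(F_y)$. On this event, either $y\in S_{2\beta}(F_y)$ or $\beta>\lambda b/2$. Thus Lemma 3(a) and (3) give

$$\sum_y\Pr[\mathcal A_{y,\beta}]\le e^{O(\ell)\beta/\tau}.$$

Let $z=\mathrm{Label}(y,\frac\beta2(\mathbf 1-2y))$, which is $\mathcal F_y$-measurable. By (6), the probability that, for some $y$ and $\beta$, the event $\mathcal A_{y,\beta}$ holds and $H(z)>F_y(z)+\frac\beta4d(y,z)$ is at most

$$\sum_{\beta\in\Sigma}e^{O(\ell)\beta/\tau}\,e^{\ell-K\ell\beta/(16\tau)}\le e^{-\ell}.$$

Exclude this event and assume $\mathcal E$. If $y\in\mathcal P^\circ$ is not an anchor, then some $\mathcal A_{y,\beta}$ holds. There is then $z'\ne y$ with $F_y(z')+\beta d(y,z')\le H(y)$. Lemma 4 gives

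$$F_y(z)+\tfrac\beta2d(y,z)\le H(y)-\tfrac\beta2+1<H(y).$$

Consequently, $z\ne y$ and $H(z)\le H(y)-\frac\beta4d(y,z)$. So $y$ is not terminal. ■

### 3.3. Search Algorithm

For $D\in\{1,\dots,m\}$, put $\rho_D=\alpha\sqrt{D/\kappa}$ and define

$$\mathrm{Jump}(y,D)=\mathrm{Label}\big(y,\ \tau(\mathbf 1-2y)+\rho_D\,\xi\big),$$

where $\xi\sim N(0,I_m)$ is drawn afresh. The parameter $D$ is a guess of the distance from $y$ to the optimum. In function notation, $\xi$ stands for $z\mapsto\xi\cdot z$.

> **Algorithm 2: Search for the minimum-norm path**
>
> **Step 1.** Take any path $y$ and set $y_0\leftarrow\mathrm{Label}(y,0)$. Start a list with $\mathrm{Descent}(y_0)$.
>
> **Step 2.** While the list contains an unprocessed path $y$, process it as follows. For each $D=1,\dots,m$, repeat $\lceil e^{6\kappa\ell}\rceil$ times: compute $z\leftarrow\mathrm{Jump}(y,D)$ and, if $H(z)\le2H(y_0)$, add $\mathrm{Descent}(z)$ to the list unless it is already there.
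>
> **Step 3.** Return the listed path with the least value of $H$.

On $\mathcal E$, Lemma 4 and (1) show that

$$\|Az\|\le1.1b\ \Longrightarrow\ H(z)\le2H(y_0)\ \Longrightarrow\ z\in\mathcal P^\circ. \tag{7}$$

In particular, all listed paths and all optimal paths belong to $\mathcal P^\circ$.

We need to know that the surrogate of an anchor is accurate at the optimum. Inequality (6) does not give this, since the optimum depends on all of $G$. The second application of Lemma 2 deals with this dependence.

**Lemma 5.** *Outside an event of probability at most $4e^{-\ell}$, the following hold on $\mathcal E$ for every anchor $y$ and every $D\in\{1,\dots,m\}$.*

*(i) $F_y(z)\ge H^*-\theta d(y,z)$ for all $z\in\mathcal P$.*

*(ii) $F_y(x)\le H^*+\theta d(y,x)$ for every optimal path $x$.*

*(iii) $\mathbb E_\xi|S_{3\tau}(F_y+\rho_D\xi)|\le e^{O(\ell)}$.*

*(iv) The path $z=\mathrm{Jump}(y,D)$ satisfies $\Pr_\xi[H(z)>F_y(z)+\theta d(y,z)]\le e^{-\kappa^2\ell/8}$.*

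**Proof.** We show that each statement fails with probability at most $e^{-\ell}$. With $\beta=\theta$, the right side of (6) is $e^{\ell-\kappa^2\ell/4}$.

For (i), apply (6) to a minimizer $z$ of $F_y+\theta d(y,\cdot)$ over $\mathcal P$. Unless the event in (6) occurs, this minimum is at least $H(z)\ge H^*$. Summing over $y$ with Lemma 3(a) bounds the failure probability by $e^{O(\ell)-\kappa^2\ell/4}$.

For (iv), apply (6) conditionally on $\xi$, and then use Markov's inequality and the same summation. Statement (iii) follows from Lemma 3(b) and Markov's inequality.

For (ii), fix $y$ and condition on $\mathcal F_y$. By Lemma 2(a), we may write $H=F_y+R$, where now $R$ is formed with $J=I-yy^T/|y|$ and a standard Gaussian matrix $W$ with $q-1$ rows. The case $x=y$ is trivial. For $x\in\mathcal P^\circ\setminus\{y\}$, we have $0<\|Jx\|^2\le d(x,y)$ and

$$F_y(x)-H(x)=(q-X_x)\|Jx\|^2 .$$

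So an optimal $x$ can violate (ii) only if $|X_x-q|>\theta$.

Condition also on $W\hat x$ and $h$. This determines $X_x$ and the least integer $j\ge1$ such that $x\in S_{j\tau}(F_y+R_x)$. If $j\ge2$, it also determines a path $z\ne x$ with

$$F_y(z)+R_x(z)+(j-1)\tau d(x,z)\le H(x).$$

For $x$ to be optimal, it is then necessary that $R(z)-R_x(z)\ge(j-1)\tau d(x,z)$. By (5), the conditional probability that $x$ is optimal is at most $e^{\ell-K(j-1)\ell/4}$. This bound is also true for $j=1$.

Apply Lemma 2(b) and sum over $x$. Given $\mathcal F_y$, the probability that some optimal path in $\mathcal P^\circ$ violates (ii) is at most

$$3m\sum_{j\ge1}e^{\ell-K(j-1)\ell/4}\ \mathbb E_{X,\iota}\Big[1\{|X-q|>\theta\}\ \big|S_{(j+1)\tau+11|X-q|}(F_y+\iota)\big|\Big].$$

Multiply by $1_{\mathcal A_y}$, take expectations, and sum over $y$. The pair $(X,\iota)$ is independent of $G$, so Lemma 3(b) applies conditionally on $X$. The total is at most

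$$\sum_{j\ge1}e^{O(\ell)j-K(j-1)\ell/4}\ \mathbb E\Big[1\{|X-q|>\theta\}\,e^{O(\ell)|X-q|/\tau}\Big].$$

For large $K$, the sum over $j$ is $e^{O(\ell)}$. By (2), the expectation is at most $e^{\ell-K\ell\theta/(8\tau)}=e^{\ell-\kappa^2\ell/8}$. Their product is at most $e^{-\ell}$ for large $\kappa$. ■

**Lemma 6.** *Fix costs for which the conclusions of Theorem 2 and Lemma 5 hold. Let $x$ be an optimal path, let $y\neq x$ be an anchor, and put $D=d(x,y)$. With probability at least $e^{-5\kappa\ell}$, the path $z=\mathrm{Jump}(y,D)$ satisfies*

$$H(z)\le2H(y_0)\qquad\text{and}\qquad d(x,\mathrm{Descent}(z))\le D/2 .$$

**Proof.** Write $\rho=\rho_D$. The weight vector of the jump can be rewritten as

$$\psi=\tau(\mathbf 1-2x)+\rho\xi',\qquad \xi'=\xi+2\tau(x-y)/\rho .$$

Thus a penalty centered at $y$ is a penalty centered at $x$ with shifted noise. The shift has squared norm $4\tau^2D/\rho^2=4\kappa\ell$. By the Cauchy–Schwarz inequality, an event that has probability at least $1/2$ for a standard Gaussian $\xi'$ has probability at least $\frac14e^{-4\kappa\ell}$ under the actual law of $\xi'$.

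Suppose, for the moment, that $\xi'$ is standard Gaussian. Fix $z\in\mathcal P^\circ$ and put $u=z-x$ and $w=-\tau u/\rho$. Translating $\xi'$ by $w$ gives

$$\begin{aligned}\mathbb E\big[1\{z\in S_{2\tau}(F_y+\rho\xi')\}\,e^{w\cdot\xi'-\|w\|^2/2}\big]&=\Pr[z\in S_{2\tau}(F_y+\rho\xi'-\tau u)]\\&\le\Pr[z\in S_{3\tau}(F_y+\rho\xi')],\end{aligned}$$

since $\|u\|_\infty\le1$. By Lemma 5(iii), the sum of these quantities over $z$ is $e^{O(\ell)}$. Hence, with probability at least $3/4$, every $z\in S_{2\tau}(F_y+\rho\xi')$ satisfies $w\cdot\xi'-\|w\|^2/2\le O(\ell)$. Multiplying by $\rho^2/\tau$, and using $\ell\rho^2/\tau=\theta D$, this becomes

$$-\rho\,\xi'\cdot(z-x)\le\tfrac\tau2d(x,z)+O(\theta D). \tag{8}$$

We also have $\|\xi'\|_\infty\le\lambda$ with probability at least $3/4$.

Return to the actual law. Both events hold, and the output $z$ of the jump also satisfies

$$H(z)\le F_y(z)+\theta d(y,z), \tag{9}$$

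with probability at least $\frac14e^{-4\kappa\ell}-e^{-\kappa^2\ell/8}\ge e^{-5\kappa\ell}$, by Lemma 5(iv). Assume that all three hold.

Since $D\le2L$, we have $\|\psi\|_\infty\le\tau+\rho\lambda\le3\lambda b$. Lemma 4 applies, and (7) gives $H(z)\le2H(y_0)$ and $z\in\mathcal P^\circ$. The path $z$ minimizes $F_y+\rho\xi'+\tau d(x,\cdot)$ to within $1$. By the triangle inequality for $d$, it belongs to $S_{2\tau}(F_y+\rho\xi')$, so (8) holds for it.

Compare $z$ with $x$, and use (8) and Lemma 5(ii):

$$F_y(z)+\tfrac\tau2d(x,z)\le F_y(x)+1+O(\theta D)\le H^*+O(\theta D).$$

On the other hand, Lemma 5(i) gives $F_y(z)\ge H^*-\theta(D+d(x,z))$. It follows that $d(x,z)=O(D/\kappa)$. Then (9) yields $H(z)\le H^*+O(\theta D)$.

Each move of the descent lowers $H$ by at least $\tau/4$ times the distance moved. Therefore

$$d(z,\mathrm{Descent}(z))\le\frac4\tau\,(H(z)-H^*)=O(D/\kappa).$$

For large $\kappa$, the two distances add up to at most $D/2$. ■

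**Proof of Theorem 1.** The conclusions of Theorem 2 and Lemma 5 hold with probability at least $1-N^{-30}-6e^{-\ell}$. Fix such costs and an optimal path $x$.

Every listed path is terminal and lies in $\mathcal P^\circ$, so it is an anchor. The list therefore has at most $e^{O(\ell)}$ elements, and Algorithm 2 takes $e^{O(\kappa\ell)}=N^{O(r)}$ operations. We stop it if it exceeds this bound.

By Lemma 6, processing a path $y\ne x$ puts a path strictly closer to $x$ on the list, except with probability $\exp(-e^{\kappa\ell})$. With probability at least $1-e^{-\ell}$, this exception occurs for no listed path. The listed path closest to $x$ is then $x$ itself. The total failure probability is at most $N^{-30}+7e^{-\ell}\le\delta$. ■

### 3.4. Other Combinatorial Structures

The network was used only to find a starting path and in Lemma 4. For a family of sets, the *exact problem* asks for a member with a prescribed total weight, given nonnegative integer weights on the elements.

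**Corollary 1.** *Theorem 1 holds, under the same cost model and condition (A), for any class of families $\mathcal P\subseteq\{0,1\}^m\setminus\{0\}$ whose exact problem can be solved, with bounded error, in time polynomial in $m$ and the largest weight. This includes spanning trees [3] and perfect matchings [15].*

**Proof.** If $\|\psi\|_\infty>4\lambda mB$, let $\mathrm{Label}$ return $y$. Otherwise, round $\psi$ and the projected costs to multiples of $N^{-3}$. Encode these values, together with $|z|$ and $y\cdot z$, as the digits of one integer weight of size $N^{O(r)}$. The digit for $|z|$ allows us to shift the other digits to nonnegative values.

Test all target weights and select the best feasible one. Return the lexicographically first member with that weight, using one more digit to force or forbid elements. This defines a deterministic function with the properties in Lemma 4. By repetition, all calls compute it correctly with probability at least $1-e^{-\ell}$. A starting member is found by taking zero weights. ■

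## 4. EXAMPLES

### 4.1. Nondominated Paths and Ranking

The ranking algorithm of [17] lists paths by the sum of their costs. It stops when this sum reaches $\sqrt k$ times the best norm found. The next example shows that neither this method nor the enumeration of nondominated paths gives Theorem 1.

Take $n$ diamonds in series, each offering two routes of two arcs. Let all costs be independent $N(\mu,1)$ variables.

**Theorem 3.** *(a) If $k\ge3n$, all $2^n$ paths are nondominated with probability at least $1-2^{-n}$.*

*(b) If $k=2$ and $1\le\mu=o(n)$, the ranking algorithm lists $2^{\Omega(\sqrt{n/\mu})}$ paths with probability at least $1/10$, for large $n$.*

For $\delta=1/3$, condition (A) holds in both cases when $\mu$ is a large constant times $\sqrt{\log n}$.

**Proof.** A given path dominates another given path with probability $2^{-k}$. A union bound gives (a).

For (b), let $S(z)$ and $T(z)$ be the sum and the difference of the two costs of $z$, each divided by $\sqrt2$. These are independent processes, and $H=S^2+T^2$. The algorithm lists every path with $S(z)<\sqrt{H^*}$.

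Let $z_0$ minimize $S$. With probability $1-o(1)$, we have $0<S(z_0)\le3\mu n$. Since $T(z_0)\sim N(0,2n)$, we have $|T(z_0)|\ge2\sqrt n$ with probability greater than $0.15$.

Switching diamond $i$ raises $S$ by $s_i\sim|N(0,4)|$ and changes $T$ by an independent amount $t_i\sim N(0,4)$. The density of $s_i$ is below $0.4$, so $\mathbb E(\varepsilon|t_i|-s_i)_+\le0.8\,\varepsilon^2$. Take $\varepsilon=1/(40\sqrt n)$. With probability at least $0.96$,

$$\sum_i(\varepsilon|t_i|-s_i)_+\le1/80 .$$

Assume all these events. A path with $|T(z)|<\sqrt n$ has $S(z)\ge S(z_0)+\varepsilon\sqrt n-1/80=S(z_0)+1/80$. Any other path has norm at least $\sqrt{S(z_0)^2+n}\ge S(z_0)+1/(7\mu)$. Hence

$$\sqrt{H^*}\ge S(z_0)+1/(80\mu).$$

Let $j=\lfloor\sqrt{n/(500\mu)}\rfloor$. The number of $s_i$ below $5j/n$ is binomial with mean about $2j$, so it is at least $j$ with probability $1-o(1)$. Switching any subset of $j$ such diamonds raises $S$ by at most $1/(100\mu)$. All these $2^j$ paths are listed. ■

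### 4.2. The Dependence on the Rank

The randomized exponential time hypothesis, with the sparsification lemma [12] and the standard linear reduction, gives an $\varepsilon>0$ with the following property. Positive 1-in-3 satisfiability with $w$ clauses has no bounded-error algorithm running in time $2^{\varepsilon w}$. The next statement concerns ordinary randomized algorithms, which read the costs bit by bit.

**Theorem 4.** *Under this hypothesis, there is $c>0$ such that, for every $r\ge2$, no algorithm achieves the guarantee of Theorem 1 with $\delta=1/3$ in time $O(N^{cr})$, even on acyclic networks.*

**Proof.** Divide the clauses into $r-1$ nearly equal groups. Give each group a coordinate and each of its clauses a base-4 digit in that coordinate. Let $u_i\in\mathbb Z^{r-1}$ have digit 1 for each clause containing variable $i$, and let $u^*$ have digit 1 for every clause. There are no carries, so an assignment is satisfying exactly when the vectors of its true variables sum to $u^*$. All entries are at most $Q=4^{\lceil w/(r-1)\rceil}$.

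Build a chain with one diamond for each of the at most $3w$ variables. Mark one arc of diamond $i$ with $u_i$ and its other arcs with $0$. Append an arc marked $-u^*$. Put $\Lambda=Qw^5$, $M=2\Lambda Q$, and $\sigma=1$. An arc marked $u$ receives the base cost

$$(M\mathbf 1+\Lambda u,\ M\mathbf 1-\Lambda u)\in\mathbb R^{2(r-1)}.$$

These vectors lie in a known subspace of dimension $r$, and (A) holds for large $w$.

All paths have the same number of arcs. Thus $\|Az\|^2$ is a constant plus $2\Lambda^2$ times the squared norm of the sum of the marks on $z$. For fixed $r$, on $\mathcal E$, the noise changes this value by $O(Mw^{5/2})=o(\Lambda^2)$. An optimal path therefore gives a satisfying assignment whenever one exists.

Finally, $N=2^{4w/(r-1)}w^{O(1)}$. Time $O(N^{cr})$ is then at most $2^{8cw}$ times a polynomial in $w$, which is impossible for $c=\varepsilon/9$. ■

## 5. CONCLUSIONS

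For small Gaussian perturbations of base costs in a known subspace of dimension $r$, the minimum-norm path can be determined exactly, with high probability, in $N^{O(r)}$ operations. The number of criteria enters only through $N$, although the nondominated set may contain every path. The reason is that a local search based on projected costs has few local optima, and the global optimum can be reached from any of those with reasonable cost by random jumps.

The constants in the exponent are large, and we make no claim of practical efficiency. The proof uses the rotational invariance of the noise, so it does not cover the uniform costs tested in [17]. It remains open whether the same bound holds for such costs, without knowledge of $U$, or with a certificate of optimality. One possible route to other noise distributions is through universality results such as [16].
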